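# A Complexity Classification for the Extended Semidefinite Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the extended semidefinite linear complementarity problems obtained by coupling sets from a prescribed family through a monotone affine mapping that leaves no hidden variables. The sets are rational spectrahedra with a Slater point relative to their equations. Given a strictly feasible point, an approximate solution can be found, or unsolvability detected, in polynomial time in two cases: when all the sets are monotone, and when all satisfy the copositivity condition of Shibata, Yamashita and Fukushima. For every other family this task is NP-hard. In the copositive case, which is nonconvex, we give a descent method with bounded iterates. For matrices of order $m$ it reaches complementarity gap $\varepsilon$ in $O(\sqrt m\log(1/\varepsilon))$ steps, plus a number independent of $\varepsilon$. Without strict feasibility, deciding solvability is $\exists\mathbb R$-complete for every family containing a nonmonotone set.

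**Key words.** extended semidefinite linear complementarity problem, copositivity, merit function, potential reduction, complexity dichotomy

## 1. Introduction

Given matrices $M,N$ and a polyhedron $C$, the extended linear complementarity problem of Mangasarian and Pang [12] asks for vectors $x,y$ with

$$[\text{XLCP}]\qquad Mx-Ny\in C,\quad x\ge0,\quad y\ge0,\quad \langle x,y\rangle=0 .$$

Shibata, Yamashita and Fukushima [18] carried it over to the space $\mathcal S^m$ of symmetric matrices of order $m$:

$$[\text{XSDLCP}]\qquad Mx-Ny\in C,\quad x\succeq0,\quad y\succeq0,\quad \langle x,y\rangle=0 .$$

Here $M,N$ are linear mappings and $C=\{u\mid Au-b\succeq0\}$. We put $z=(x,y)$, call $Q(z)=\langle x,y\rangle$ the *gap*, and write the first constraint as $z\in D$, where

$$D=\{z\in L\mid s(z)\succeq0\}. \tag{1.1}$$

In (1.1), $L$ is a nonempty affine subspace and $s$ is an affine mapping into $\mathcal S^k$, with $s\equiv1$ if there are no inequalities. A point $z\in D$ is *feasible* if $x,y\succeq0$, and *strictly feasible* if $x,y,s(z)\succ0$.

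Both problems are NP-hard in general [3]. Their theory rests largely on two hypotheses [5, 12]. The first is monotonicity of $D$, which makes $Q$ convex on $D$. The second is copositivity of $MN^*$ on the dual $(0^+C)^*$ of the recession cone of $C$. It gives no convexity, but for feasible problems it forces stationary points of suitable reformulations to be solutions. This was proved for XLCP in [12, 19]. For XSDLCP, it was proved in [18, Theorem 3.2] for the merit function

$$\tfrac12\|[b-A(Mx-Ny)]_+\|^2+\tfrac12\|(x^2+y^2)^{1/2}-x-y\|^2 . \tag{1.2}$$

That theorem does not say whether a stationary point exists, how fast one can be found, or whether some third hypothesis would serve as well. Polynomial bounds are known for the monotone semidefinite problem [9], for XLCP with $MN^T$ positive semidefinite on the whole space [22], and for linear complementarity problems of bounded handicap [7, 11]. None of these covers the class of [18].

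We address all three questions. To make the last one precise, we fix a family of constraints and allow them to be combined, as in Schaefer's classification of satisfiability problems [16].

A *block* is a set $B\subset\Re^n\times\Re^n$ of the form (1.1), given by rational data, that has a point with $s\succ0$. Such points are called *inner*. A block is *polyhedral* if $s$ is diagonal. Let $\mathcal F$ be any family of blocks. An *instance over $\mathcal F$* is an XSDLCP with

$$D=\{(x,y)\mid (y,-\xi)=G(x,\eta)+q\ \text{ for some }(\xi^j,\eta^j)\in B_j,\ j=1,\dots,r\}, \tag{1.3}$$

where $r\ge0$, $B_j\in\mathcal F$, $\xi=(\xi^1,\dots,\xi^r)$ and $\eta=(\eta^1,\dots,\eta^r)$. The data $G,q$ are rational, and the linear mapping $G$ is positive semidefinite but need not be self-adjoint.

We require the part of $G$ that sends $\eta$ to $y$ to be injective, so that $\xi$ and $\eta$ are affine functions of $(x,y)$. Then $D$ has the form (1.1): $L$ is obtained by replacing each $B_j$ with its affine subspace $L_j$, and $s=\mathrm{diag}(s_1,\dots,s_r)$.

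The case $r=0$ is the monotone semidefinite linear complementarity problem. An XSDLCP whose constraint set is itself a block is obtained with $r=1$, $y=E\eta$ and $\xi=E^*x$, where $E$ is a coordinate isomorphism. We consider three tasks in the Turing model, with membership of the blocks in $\mathcal F$ promised.

- **APPROX($\mathcal F$).** Given an instance, a rational strictly feasible point and a rational $\varepsilon>0$ in binary, find a feasible point with $Q\le\varepsilon$ or report correctly that there is no solution.
- **EXACT($\mathcal F$).** Decide whether a given instance has a solution.
- **XLCP($\mathcal F$).** For polyhedral blocks and $x,y\in\Re^m$, decide whether a given instance has a solution, and if so find one.

The main result, Theorem 4.1, is summarized below. Here $\exists\mathbb R\supseteq\mathrm{NP}$ is the complexity class of the existential theory of the reals.

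| Blocks in $\mathcal F$ | XLCP | APPROX | EXACT |
|---|---|---|---|
| all monotone | polynomial | polynomial | equivalent to semidefinite feasibility |
| all copositive, not all monotone | polynomial | polynomial | $\exists\mathbb R$-complete |
| any other family | NP-complete | NP-hard | $\exists\mathbb R$-complete |

Thus, unless P = NP, monotonicity and copositivity describe the only two maximal families for which APPROX is tractable. The first row is convex optimization. The XLCP entry of the second row is close to the result of Ye [22], and we claim little novelty for it.

Our algorithm follows Ye in applying potential reduction to a nonconvex gap. It uses the potential and gradient estimate of Kojima, Mizuno and Yoshise [8] and the scaling of Nesterov and Todd [15]. The added ingredient is a truncation which bounds the iterates and keeps $k$ out of the coefficient of $\log(1/\varepsilon)$. The hardness proofs use two familiar devices: complementarity models of piecewise linear functions [21], and the zero diagonal entries behind semidefinite duality gaps [20].

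Section 2 studies the two hypotheses, Section 3 gives the descent method, and Section 4 proves the hardness results and the classification.

Throughout, $\mathcal S^m$ carries the trace inner product and its norm, and $[x]_+$ is the projection of $x$ onto the positive semidefinite cone. We use $Q$ for the pairing on $\Re^n\times\Re^n$ as well. The symbol "poly" stands for a polynomial in the input length.

## 2. Basic results

For a set (1.1), let $T$ be the linear part of $s$, and put

$$W(D)=\{T^*\zeta+l\mid \zeta\succeq0,\ l\in(L-L)^\perp\}.$$

For $h\in W(D)$, the function $\langle h,\cdot\rangle$ differs on $L$ from $\langle\zeta,s(\cdot)\rangle$ by a constant, so it is bounded below on $D$. If $D\ne\emptyset$, the dual cone of $W(D)$ is $0^+D$. Hence the closure of $W(D)$ is $(0^+D)^*$.

**Definition 2.1** *The set $D$ is*

**(a)** *monotone if $Q(z-z')\ge0$ for all $z,z'\in D$;*

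**(b)** *copositive if $Q(h)\le0$ for all $h\in W(D)$.*

For nonempty $D$, both properties are independent of the description (1.1) and invariant under translation. A block has nonempty interior in $L$, so it is monotone exactly when $Q\ge0$ on $L-L$.

If $L$ is the whole space and $s(x,y)=A(Mx-Ny)-b$, the elements of $W(D)$ are $h=(M^*v,-N^*v)$ with $v=A^*\zeta$, $\zeta\succeq0$. For these, $Q(h)=-\langle v,MN^*v\rangle$. So (b) is precisely the hypothesis of [18].

Neither property implies the other, as a single point and the whole space show. For a symmetric matrix $H$, the set $\{(x,y)\mid Hx\ge y\}$ is copositive exactly when $H$ is a copositive matrix. Recognizing (b) is therefore coNP-hard [14].

Both properties pass from the blocks to the instance.

**Lemma 2.1** *Let $D$ be given by (1.3).*

**(a)** *If all $B_j$ are monotone, then $Q\ge0$ on $L-L$, so $Q$ is convex on $L$.*

**(b)** *If all $B_j$ are copositive, then $D$ is copositive.*

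**Proof.** Let $\mathcal G$ be the subspace of all $(x,y,\xi,\eta)$ with $(y,-\xi)=G(x,\eta)$. Let $\mathcal L$ be the subspace on which $(\xi^j,\eta^j)\in L_j-L_j$ for all $j$. Then $L-L$ is the projection of $\mathcal G\cap\mathcal L$.

(a) On $\mathcal G\cap\mathcal L$ we have $\langle x,y\rangle=\langle(x,\eta),G(x,\eta)\rangle+\langle\xi,\eta\rangle\ge0$.

(b) Let $(u,v)\in W(D)$. There are $\zeta_j\succeq0$ such that the linear function

$$\langle u,x\rangle+\langle v,y\rangle-\sum_j\langle\zeta_j,T_j(\xi^j,\eta^j)\rangle$$

vanishes on $\mathcal G\cap\mathcal L$. Since $(\mathcal G\cap\mathcal L)^\perp=\mathcal G^\perp+\mathcal L^\perp$, there are $(a^j,b^j)\in W(B_j)$ such that

$$\langle u,x\rangle+\langle v,y\rangle-\langle a,\xi\rangle-\langle b,\eta\rangle=0\quad\text{on }\mathcal G .$$

This means $(u,-b)=-G^*(v,a)$. Taking the inner product with $(v,a)$ gives $\langle u,v\rangle\le\langle a,b\rangle\le0$. □

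The next lemma shows that a nonmonotone block can guess a number, and that a noncopositive block can test an inequality.

**Lemma 2.2** *Let $B$ be a fixed block.*

**(a)** *If $B$ is not monotone, there are a matrix $P\succ0$, a vector $c$ and an affine function $t(\eta)$, all rational, with the following property. For every $\tau\in[-2,2]$, some inner point of $B$ satisfies $\xi+P\eta=c$ and $t(\eta)=\tau$. For $\tau=0$ this point can be taken rational.*

**(b)** *If $B$ is not copositive, there are a rational matrix $P\succ0$ and a rational vector $e$ with the following property. Given a rational $\theta>0$, one can compute in polynomial time a rational inner point $(\bar\xi,\bar\eta)$ such that*

$$(\xi,\eta)\in B,\quad \xi+P\eta=\bar\xi+P\bar\eta-\tau e\quad\Longrightarrow\quad\tau<\theta .$$

**Proof.** If $\langle a,b\rangle>0$, then

$$P(a,b)=\frac{bb^T}{\langle a,b\rangle}+I-\frac{aa^T}{\|a\|^2}$$

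is symmetric positive definite and maps $a$ to $b$. Also, rational inner points are dense in $B$.

(a) Take a rational inner point $(\bar\xi,\bar\eta)$ and a rational $(a,b)\in L-L$ with $\langle a,b\rangle<0$. Scale $(a,b)$ so that $(\bar\xi,\bar\eta)+\tau(a,b)$ is inner for $|\tau|\le2$. These points have the required property for $P=P(b,-a)$, $c=\bar\xi+P\bar\eta$ and $t(\eta)=\langle b,\eta-\bar\eta\rangle/\|b\|^2$.

(b) Rational points are dense in $W(B)$, so there is a rational $h=(a,b)\in W(B)$ with $\langle a,b\rangle>0$. Put $P=P(a,b)$, $e=a/\|a\|^2$ and $h_*=\inf_B\langle h,\cdot\rangle$. The inner product of the displayed equation with $a$ gives

$$\tau=\langle h,(\bar\xi,\bar\eta)\rangle-\langle h,(\xi,\eta)\rangle\le\langle h,(\bar\xi,\bar\eta)\rangle-h_* .$$

Since $h_*$ is a fixed algebraic number, we can compute a rational $h'\in(h_*,h_*+\theta)$ in polynomial time. It remains to find a rational point of $L$ with $s\succ0$ and $\langle h,\cdot\rangle<h'$. This is a solvable system of strict polynomial inequalities of fixed degree in a fixed number of variables. A rational solution of such a system can be computed in polynomial time [2, Chapter 13]. □

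**Remark 2.1** The two hypotheses correspond to the two halves of Minty's parametrization of maximal monotone sets [13]. A block is monotone if and only if $\xi+P\eta$ is injective on it for every $P\succ0$. It is copositive if and only if all these mappings send it onto $\Re^n$.

Lemma 2.2 gives both "if" parts. Conversely, two distinct points with the same image have a difference with $Q<0$. If the convex image is not all of $\Re^n$, some $\langle a,\cdot\rangle$ with $a\ne0$ is bounded below on it. Then $(a,Pa)\in(0^+B)^*$ and $Q(a,Pa)>0$.

## 3. A merit function for copositive XSDLCP

In this section $D\subset\mathcal S^m\times\mathcal S^m$ is any set of the form (1.1), and $z^0=(x^0,y^0)$ is strictly feasible. Put $Q_0=Q(z^0)$, $\beta=9(k+1)^2$ and

$$\hat s(z)=\mathrm{diag}\big(s(z),\ (\beta+1)Q_0-\langle x,y^0\rangle-\langle x^0,y\rangle\big)\in\mathcal S^{k+1}.$$

Let $\hat T$ be the linear part of $\hat s$. The set $\Omega=\{z\in L\mid x,y,\hat s(z)\succ0\}$ contains $z^0$, and it is bounded because of the last entry of $\hat s$. On $\Omega$ we use the merit function

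$$f(z)=(m+\sqrt m)\log Q(z)+\frac{Q(z)}{Q_0}-\log\det x-\log\det y-\log\det\hat s(z). \tag{3.1}$$

The added inequality can destroy copositivity. The term $Q/Q_0$ compensates for this.

Fix $z\in\Omega$, write $\hat s=\hat s(z)$, and define $\mu$ and $\nu$ by

$$\frac1\mu=\frac{m+\sqrt m}{Q(z)}+\frac1{Q_0},\qquad \frac{Q(z)}\mu=m+\nu .$$

Then

$$\mu\le Q_0,\qquad \nu\ge\sqrt m\ge1. \tag{3.2}$$

The gradient of $f$ is

$$\nabla f(z)=\pi-\hat T^*\hat s^{-1},\qquad \pi=(y/\mu-x^{-1},\ x/\mu-y^{-1}).$$

Let $g\succ0$ be given by $g^2=x^{-1/2}(x^{1/2}yx^{1/2})^{1/2}x^{-1/2}$. Then

$$w:=gxg=g^{-1}yg^{-1},\qquad\|w\|^2=Q(z).$$

For $d=(d_x,d_y)$, define a self-adjoint positive definite mapping $H$ and a norm by

$$Hd=\big(x^{-1}d_xx^{-1}+\mu^{-1}g^2d_xg^2,\ \ y^{-1}d_yy^{-1}+\mu^{-1}g^{-2}d_yg^{-2}\big),$$

$$\|d\|_z^2=\langle d,Hd\rangle+\|\hat s^{-1/2}(\hat Td)\hat s^{-1/2}\|^2 .$$

**Lemma 3.1** *If $d\in L-L$ and $\|d\|_z\le\frac12$, then $z+d\in\Omega$ and*

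$$f(z+d)\le f(z)+\langle\nabla f(z),d\rangle+\|d\|_z^2 .$$

**Proof.** A symmetric matrix $E$ with $\|E\|\le\frac12$ satisfies $I+E\succ0$ and $-\log\det(I+E)\le-\mathrm{tr}\,E+\|E\|^2$. Apply this to $x^{-1/2}d_xx^{-1/2}$, $y^{-1/2}d_yy^{-1/2}$ and $\hat s^{-1/2}(\hat Td)\hat s^{-1/2}$.

The first two terms of (3.1) form a concave function of $Q$ whose derivative at $Q(z)$ is $1/\mu$. They therefore increase by at most $(\langle y,d_x\rangle+\langle x,d_y\rangle+\langle d_x,d_y\rangle)/\mu$. Finally, $2\langle d_x,d_y\rangle\le\|gd_xg\|^2+\|g^{-1}d_yg^{-1}\|^2$. Adding these estimates proves the lemma. □

The search direction is obtained from one linear system:

$$d=\arg\min\big\{\langle\nabla f(z),d'\rangle+\tfrac12\|d'\|_z^2\ \big|\ d'\in L-L\big\},\qquad\delta=\|d\|_z . \tag{3.3}$$

It satisfies $\langle\nabla f(z),d\rangle=-\delta^2$. The following lemma shows that, under copositivity, $f$ is nowhere close to stationary.

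**Lemma 3.2** *If $\delta\le\frac18$, then the vector $h$ in (3.4) below satisfies $h\in W(D)$ and $Q(h)>0$.*

**Proof.** Put

$$\hat h=\pi+Hd,\qquad \hat\zeta=\hat s^{-1}-\hat s^{-1}(\hat Td)\hat s^{-1}=\mathrm{diag}(\zeta,\gamma),$$

with $\zeta\in\mathcal S^k$ and $\gamma\in\Re$. Since $\delta<1$, we have $\hat\zeta\succ0$ and $\langle\hat\zeta,\hat s\rangle\le2(k+1)$. The optimality condition for (3.3) is $\hat h-\hat T^*\hat\zeta\in(L-L)^\perp$. As $\hat T^*\hat\zeta=T^*\zeta-\gamma(y^0,x^0)$, it follows that

$$h:=\hat h+\gamma(y^0,x^0)\in W(D). \tag{3.4}$$

We first compare $Q(h)$ with $Q(\hat h)$. By (3.2), $\langle z,Hz\rangle=4m+2\nu\le6\nu^2$. Also $\langle\pi,z\rangle=2\nu$. The Cauchy–Schwarz inequality gives

$$\langle\hat h,z\rangle\ge2\nu-\sqrt6\,\delta\nu\ge0 .$$

Since $z^0-z\in L-L$ and the last entry of $\hat s(z^0)$ is $(\beta-1)Q_0$,

$$\langle\hat h,z^0\rangle=\langle\hat h,z\rangle+\langle\hat\zeta,\hat s(z^0)-\hat s\rangle\ge\gamma(\beta-1)Q_0-2(k+1).$$

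Therefore

$$\begin{aligned}Q(h)&=Q(\hat h)+\gamma\langle\hat h,z^0\rangle+\gamma^2Q_0\\&\ge Q(\hat h)+\beta Q_0\gamma^2-2(k+1)\gamma\ \ge\ Q(\hat h)-\frac1{9Q_0}.\end{aligned} \tag{3.5}$$

We next bound $Q(\hat h)$ from below. Let $\rho=w/\mu-w^{-1}$ and $\omega=\min\{\sqrt\mu,\lambda_{\min}(w)\}$. We claim that

$$\omega\|\rho\|\ge\tfrac12 . \tag{3.6}$$

If $\lambda_{\min}(w)^2\le\mu/2$, then $\omega=\lambda_{\min}(w)$ and $\omega\|\rho\|\ge1-\omega^2/\mu\ge\frac12$. Otherwise $\omega\ge\sqrt{\mu/2}$, and (3.2) gives

$$\|\rho\|\ge\frac{\langle\rho,w\rangle}{\|w\|}=\frac{\nu}{\sqrt{\mu(m+\nu)}}\ge\frac1{\sqrt{2\mu}} .$$

This proves (3.6).

Write $\hat h=(u,v)$, $a_1=gd_xg$ and $a_2=g^{-1}d_yg^{-1}$. Let $K$ be the self-adjoint positive definite mapping $Ka=w^{-1}aw^{-1}+a/\mu$. Direct substitution gives

$$g^{-1}ug^{-1}=\rho+Ka_1,\qquad gvg=\rho+Ka_2,\qquad\langle d,Hd\rangle=\langle a_1,Ka_1\rangle+\langle a_2,Ka_2\rangle .$$

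The operator norm of $K$ is at most $2/\omega^2$. Hence $\|Ka_1\|^2+\|Ka_2\|^2\le2\delta^2/\omega^2$, and so $\|Ka_1\pm Ka_2\|\le2\delta/\omega$. Using $\langle u,v\rangle=\langle g^{-1}ug^{-1},gvg\rangle$ and (3.6), we obtain

$$4Q(\hat h)=\|2\rho+Ka_1+Ka_2\|^2-\|Ka_1-Ka_2\|^2\ge\frac{(1-2\delta)^2-4\delta^2}{\omega^2}\ge\frac1{2\omega^2}.$$

Since $\omega^2\le\mu\le Q_0$, we have $Q(\hat h)\ge1/(8Q_0)$. Now (3.5) gives $Q(h)>0$. □

The descent method starts at $z^0$. At each iterate $z$ it computes (3.3) and stops if $\delta\le\frac18$. Otherwise it moves to

$$z^+=z+\frac{d}{16\,\delta}.$$

The starting point enters its analysis through the finite number

$$\Delta=1+\log\frac{(Q_0/m)^m}{\det x^0\det y^0}+\sup_{z\in\Omega}\log\frac{\det\hat s(z)}{\det\hat s(z^0)} .$$

**Theorem 3.1** *Let $z^0$ be strictly feasible. If the method stops, then (3.4) certifies that $D$ is not copositive. Otherwise, and in particular if $D$ is copositive, the iterates $z^j$ are strictly feasible and bounded, all their accumulation points solve XSDLCP, and*

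$$Q(z^j)\le\varepsilon\quad\text{whenever}\quad j\ge256\big(\sqrt m\,\log(Q_0/\varepsilon)+\Delta\big).$$

**Proof.** The first assertion is Lemma 3.2. If $\delta>\frac18$, Lemma 3.1 gives $z^+\in\Omega$ and

$$f(z^+)\le f(z)-\frac\delta{16}+\frac1{256}\le f(z)-\frac1{256}.$$

The arithmetic–geometric mean inequality gives $\det x\det y\le(Q(z)/m)^m$. Hence

$$\sqrt m\,\log\frac{Q(z^j)}{Q_0}-\Delta\le f(z^j)-f(z^0)\le-\frac j{256}.$$

The remaining assertions hold because $\Omega$ is bounded and the feasible set is closed. □

Copositivity thus need not be verified in advance. The theorem also yields an existence result.

**Corollary 3.1** *If $D$ is copositive and contains a pair of positive definite matrices, then XSDLCP has a solution.*

**Proof.** The relative interior of $D$ also contains such a pair $\bar z$. The kernel of $s(\bar z)$ lies in that of $s(z)$ for all $z\in D$, and hence for all $z$ in the affine hull of $D$. Replace $L$ by this affine hull and restrict $s$ to the range of $s(\bar z)$. The set $D$ is unchanged and $\bar z$ becomes strictly feasible, so Theorem 3.1 applies. □

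**Corollary 3.2** *Let $D$ be copositive and given by rational data.*

**(a)** *Given a rational strictly feasible point and a rational $\varepsilon>0$, a feasible point with $Q\le\varepsilon$ can be computed in polynomial time.*

**(b)** *If $D\subset\Re^m\times\Re^m$ is given by linear equations and inequalities, then in polynomial time one can find a solution of XLCP or establish infeasibility.*

**Proof.** (a) The set $\Omega$ lies in a ball of radius $2^{\rm poly}$, so $\Delta\le{\rm poly}$. Suppose $f(z)\le f(z^0)$ and $Q(z)\ge\varepsilon/2$. Then (3.1) gives $\det x\det y\det\hat s(z)\ge2^{-\rm poly}$. Consequently $\mu$ and all eigenvalues of $x,y,\hat s(z)$ lie in $[2^{-\rm poly},2^{\rm poly}]$.

As long as $Q(z)>\varepsilon$, these bounds hold at both $z$ and $z^+$, because $x^+\succeq\frac{15}{16}x$ and $y^+\succeq\frac{15}{16}y$. The square roots and the linear system that define $z^+$ thus have condition numbers at most $2^{\rm poly}$. So $z^+$ can be computed to any polynomial number of bits in polynomial time.

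Moreover, within distance $2^{-\rm poly}$ of $z^+$ in $L$, the function $f$ is defined and has gradient at most $2^{\rm poly}$. Rounding $z^+$ to a fixed polynomial number of bits, in rational coordinates on $L$, therefore increases $f$ by at most $1/512$. This at most doubles the iteration bound.

(b) All the arguments above hold unchanged for diagonal matrices. Test feasibility by linear programming, and suppose the problem is feasible.

Consider the $2^m$ linear systems consisting of $z\in D$, $z\ge0$ and, for each $i$, one of $x_i\le0$ and $y_i\le0$. There is a $\theta=2^{-\rm poly}$ such that each of them is solvable as soon as it is solvable with its inequalities relaxed by $\theta$ [17, Chapter 13].

The translate $D+\theta\mathbf 1$ is copositive and contains a positive point. Linear programming yields its affine hull and a positive point in its relative interior. By (a), we find $z\ge0$ in $D+\theta\mathbf 1$ with $Q(z)\le\theta^2$. Then $\min\{x_i,y_i\}\le\theta$ for all $i$, so $z-\theta\mathbf 1$ satisfies one of the relaxed systems. Solving the corresponding exact system gives a solution of XLCP. □

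## 4. Hardness results and the classification

A *program* is a list of rational affine functions $l_1,\dots,l_{p+1}$. It computes a function $V:\Re\to\Re$ by

$$w_i=|l_i(t,w_1,\dots,w_{i-1})|\quad(i=1,\dots,p),\qquad V(t)=l_{p+1}(t,w_1,\dots,w_p).$$

**Lemma 4.1** *It is NP-hard to distinguish programs for which $V$ has a zero in $[-1,1]$ from programs for which $V\ge1$ on $\Re$.*

**Proof.** Given positive integers $a_1,\dots,a_r$, it is NP-complete to decide whether $\sum_ja_j\bar\sigma_j=0$ for some $\bar\sigma\in\{\pm1\}^r$ [4]. Put

$$t_1=t,\qquad t_{j+1}=3|t_j|-2,\qquad\sigma_j=\tfrac12\big(|3t_j+1|-|3t_j-1|\big),$$

$$V(t)=\Big|\sum_ja_j\sigma_j\Big|+\sum_ja_j(1-|\sigma_j|).$$

Here $\sigma_j$ is the projection of $3t_j$ onto $[-1,1]$. If $\bar\sigma$ is a sign vector nearest to $\sigma$, then $V(t)\ge|\sum_ja_j\bar\sigma_j|$. Hence $V\ge1$ when the answer is no.

Conversely, given $\bar\sigma$ with $\sum_ja_j\bar\sigma_j=0$, set $t_r=\bar\sigma_r$ and $t_j=\bar\sigma_j(t_{j+1}+2)/3$ for $j<r$. The recursion is satisfied and $\frac13\le\bar\sigma_jt_j\le1$. Hence $\sigma=\bar\sigma$ and $V(t_1)=0$. □

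**Proposition 4.1** *Fix a nonmonotone block $B'$ and a noncopositive block $B''$. From a program one can construct, in polynomial time, an instance with one copy of each, a rational strictly feasible point and a rational $\varepsilon>0$ such that*

**(a)** *if $V$ has a zero in $[-1,1]$, the instance has a solution;*

**(b)** *if $V\ge1$ on $\Re$, every feasible point has $Q>\varepsilon$.*

*The same holds with $x,y\in\Re^m$. If the program does not involve $t$, the block $B'$ can be omitted.*

**Proof.** We may assume that the last two steps are $w_{p-1}=w_p=|0|$ and that they enter $l_{p+1}$ as $w_{p-1}-w_p$. Appending such steps does not change $V$.

Take $P',c,t(\cdot)$ for $B'$ from Lemma 2.2 (a), and $P'',e$ for $B''$ from Lemma 2.2 (b). Let $\lambda\in(0,1)$ be a rational number to be chosen below. Let $(\bar\xi,\bar\eta)\in B''$ be the point that corresponds to $\theta=\lambda^{p+1}/2$.

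Write $\eta=(\eta',\eta'')$ and $t=t(\eta')$, and denote the diagonal entries of $x,y$ by $x_i,y_i$. Define affine functions of $(x,\eta)$ recursively by

$$\tilde l_i=l_i(t,\tilde w_1,\dots,\tilde w_{i-1}),\qquad\tilde w_i=2\lambda^{-i}x_i-\tilde l_i .$$

The instance has order $m=p+\dim\eta$. The off-diagonal entries of $y$ are zero, and

$$y_i=x_i-\lambda^i\tilde l_i\qquad(i=1,\dots,p), \tag{4.1}$$

$$y_{p+j}=x_{p+j}-\lambda\eta_j\qquad(j=1,\dots,\dim\eta), \tag{4.2}$$

$$\xi'+P'\eta'=c,\qquad\xi''+P''\eta''=\bar\xi+P''\bar\eta-\lambda^{p+1}\tilde l_{p+1}\,e . \tag{4.3}$$

These equations have the form (1.3), and (4.2) provides the required injectivity.

Each $\tilde l_i$ is affine in $t$ and in the $\lambda^{-j}x_j$ with $j<i$. Its coefficients have polynomial length and do not depend on $\lambda$. Hence the quadratic form of $G$ is

$$\sum_{i=1}^mx_i^2+\langle\eta',P'\eta'\rangle+\langle\eta'',P''\eta''\rangle$$

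plus a form in the same variables with coefficients at most $2^{\rm poly}\lambda$ in absolute value. The point $(\bar\xi,\bar\eta)$ affects only $q$. So we can fix $\lambda=2^{-\rm poly}$ such that $G$ is positive semidefinite.

At a feasible point, (4.1) gives

$$\tilde w_i=\lambda^{-i}(x_i+y_i)=|\tilde l_i|+\rho_i,\qquad\rho_i:=2\lambda^{-i}\min\{x_i,y_i\}\ge0 .$$

Conversely, any $t$ and any $\rho_1,\dots,\rho_p\ge0$ determine nonnegative $x_i,y_i$ satisfying (4.1). Thus $\tilde l_{p+1}$ is the output of the program when the error $\rho_i$ is added at step $i$. Induction on the steps gives a computable $\Lambda\in[1,2^{\rm poly}]$ with

$$|\tilde l_{p+1}-V(t)|\le\Lambda\max_i\rho_i . \tag{4.4}$$

To obtain a strictly feasible point, take $x$ diagonal, the rational inner point of $B'$ with $t=0$, and $(\xi'',\eta'')=(\bar\xi,\bar\eta)$. Set $\rho_i=1$ for $i\le p-2$, and choose $\rho_{p-1},\rho_p>0$ so that $\tilde l_{p+1}=0$. Finally, take the $x_{p+j}$ large.

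For (a), use instead a point of $B'$ for which $t$ is a zero of $V$, together with $\rho=0$ and $x_{p+j}=\max\{0,\lambda\eta_j\}$. This is a solution.

For (b), Lemma 2.2 (b) and (4.3) give $\tilde l_{p+1}<\frac12$ at every feasible point. By (4.4), some $\rho_i$ exceeds $1/(2\Lambda)$. Since $y$ is diagonal,

$$Q\ge x_iy_i>\big(\lambda^p/(4\Lambda)\big)^2=:\varepsilon .$$

The off-diagonal entries of $x$ were never used, and $B'$ served only to supply $t$. This proves the last two assertions. □

When strict feasibility is not required, the semidefinite cone can perform the test itself, and no noncopositive block is needed.

**Proposition 4.2** *If the block $B$ is not monotone, then EXACT($\{B\}$) is $\exists\mathbb R$-hard, even for feasible instances.*

**Proof.** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $t_i=1$, $t_i+t_j=t_l$ and $t_it_j=1$ has a solution in $[\frac12,2]^r$ [1]. Such a system, including the bounds, is equivalent to a list of conditions

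$$\sqrt{\alpha(t)^2+\beta(t)^2}=\gamma(t) \tag{4.5}$$

with $\alpha,\beta,\gamma$ affine. Indeed, we use $(0,0,l)$ for a linear equation $l=0$, $(l,0,l)$ for a bound $l\ge0$, and $(t_i-t_j,\,2,\,t_i+t_j)$ for $t_it_j=1$.

Take $r$ copies of $B$. With the data of Lemma 2.2 (a), impose $\xi^j+P\eta^j=c$ and put $t_j=t(\eta^j)$.

For each condition (4.5), reserve two $2\times2$ principal submatrices $X,X'$ of $x$, all on disjoint index sets. Prescribe the submatrices of $y$ in the same positions by

$$Y=X-\lambda\begin{pmatrix}\alpha&\beta\\\beta&-\alpha\end{pmatrix},\qquad Y'_{11}=0,\quad Y'_{22}=1,\quad Y'_{12}=X'_{12}+\lambda(\mathrm{tr}\,X-\lambda\gamma).$$

Add equations of the form (4.2) on further indices, and set all other entries of $y$ to zero.

For $\lambda=0$, the quadratic form of $G$ is positive definite in the variables $X$, $X'_{12}$, $x_{p+j}$ and $\eta$. The terms containing $\lambda$ involve only these variables. So $G$ is positive semidefinite for a suitable $\lambda=2^{-\rm poly}$.

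The instance is feasible. Take $t=0$, let each $X$ be a large multiple of $I$, and choose $X'_{12}$ so that $Y'_{12}=0$. Then make the remaining diagonal entries of $x$ large and its other entries zero.

At a solution, each of the pairs $(X,Y)$ and $(X',Y')$ is complementary. For the first pair this means $X=[X-Y]_+$, so $\mathrm{tr}\,X=\lambda\sqrt{\alpha^2+\beta^2}$. For the second, $Y'\succeq0$ forces $Y'_{12}=0$. Then $X'_{22}=\langle X',Y'\rangle=0$, so $X'_{12}=0$. Hence $\mathrm{tr}\,X=\lambda\gamma$, which is (4.5).

Conversely, every $t\in[\frac12,2]^r$ is realized by points of the blocks. If $t$ satisfies all conditions (4.5), we obtain a solution by taking

$$X=\lambda\begin{pmatrix}\alpha&\beta\\\beta&-\alpha\end{pmatrix}_{\!+},\qquad x_{p+j}=\max\{0,\lambda\eta_j\},$$

and all other entries of $x$ zero. □

Together with Section 3, these propositions give the classification.

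**Theorem 4.1** *Let $\mathcal F$ be a family of blocks, assumed polyhedral in the statements on XLCP($\mathcal F$).*

**(a)** *If all blocks are monotone, then APPROX($\mathcal F$) and XLCP($\mathcal F$) are solvable in polynomial time. EXACT($\mathcal F$) is polynomially equivalent to deciding the feasibility of a rational linear matrix inequality.*

**(b)** *If all blocks are copositive and some block is not monotone, then APPROX($\mathcal F$) and XLCP($\mathcal F$) are solvable in polynomial time. EXACT($\mathcal F$) is $\exists\mathbb R$-complete, even for feasible instances.*

**(c)** *In all other cases, APPROX($\mathcal F$) is NP-hard and the decision version of XLCP($\mathcal F$) is NP-complete, already for instances with two blocks. EXACT($\mathcal F$) is $\exists\mathbb R$-complete.*

**Proof.** EXACT($\mathcal F$) always belongs to $\exists\mathbb R$. Solvability of XLCP belongs to NP, since one can guess which variables vanish and solve a linear program.

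Part (b) now follows from Lemma 2.1 (b), Corollary 3.2 and Proposition 4.2. In case (c), $\mathcal F$ contains a nonmonotone block and a noncopositive block, possibly the same one. So Lemma 4.1 and Propositions 4.1 and 4.2 apply.

In case (a), $Q$ is convex on $L$ by Lemma 2.1 (a). XLCP is then a convex quadratic program, which is solvable in polynomial time [10].

For APPROX, every solution $z$ satisfies $Q(z-z^0)\ge0$, that is, $\langle x,y^0\rangle+\langle x^0,y\rangle\le Q_0$. So all solutions lie in the closure of $\Omega$. This convex set has radius at most $2^{\rm poly}$ and contains a ball of $L$ of radius $2^{-\rm poly}$ around $z^0$. The ellipsoid method [6] minimizes $Q$ over it to within $\varepsilon$ in polynomial time. If the value found exceeds $\varepsilon$, there is no solution.

For EXACT, the convex inequality $Q\le0$ on $L$ is a rational linear matrix inequality, by the Schur complement. Solvability thus reduces to semidefinite feasibility.

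Conversely, given an inequality $b+Au\succeq0$, consider the instance without blocks in which

$$y=\mathrm{diag}\big(b+A(u'-u''),\ -A^*X,\ A^*X\big).$$

Here the matrix $X$ and the vectors $u',u''$ are the corresponding diagonal parts of $x$. The mapping $G$ is skew. A solution of the instance yields a solution of the inequality, and the converse holds with $X=0$. □

Two consequences bear directly on the hypothesis of [18].

**Corollary 4.1** *A block $B$ is copositive if and only if every strictly feasible instance over $\{B\}$ has a solution.*

**Proof.** If $B$ is copositive, use Lemma 2.1 (b) and Theorem 3.1. If it is not, apply Proposition 4.1 to the program $V\equiv1$. □

**Corollary 4.2** *For a feasible XSDLCP with $MN^*$ copositive on $(0^+C)^*$, the function (1.2) has infimum zero. For rational problems of this kind, deciding whether (1.2) has a stationary point is $\exists\mathbb R$-complete.*

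**Proof.** By Corollary 3.1, $D+\theta(I,I)$ contains a complementary pair for every $\theta>0$. At this pair (1.2) is $O(\theta^2)$.

By [18, Theorems 3.1 and 3.2], the stationary points of (1.2) are exactly the solutions. The second assertion therefore follows from Theorem 4.1 (b) for the block $\Re\times\Re$, with each equation written as two inequalities. □

**Remark 4.1** Without strict feasibility, every XSDLCP can be rewritten so that $MN^*=0$. Partition $X,Y\in\mathcal S^{3m}$ into submatrices of order $m$, and put

$$M'X=\mathrm{diag}\big(M(X_{11}+X_{23}+X_{32}),\ X_{22},\ 0\big),$$

$$N'Y=\mathrm{diag}\big(N(Y_{11}-\tfrac12Y_{23}-\tfrac12Y_{32}),\ 0,\ Y_{33}\big),$$

with $C'=\{\mathrm{diag}(u,0,0)\mid u\in C\}$. The ranges of $M'^*$ and $N'^*$ are orthogonal, because the contributions of positions $(2,3)$ and $(3,2)$ cancel that of $(1,1)$. Hence $M'N'^*=0$.

Feasibility forces $X_{22}=Y_{33}=0$, so the corresponding rows and columns of $X$ and $Y$ vanish. Thus $(X,Y)\mapsto(X_{11},Y_{11})$ maps the new feasible set onto the old one and preserves the gap. By Lemma 4.1 and Proposition 4.1, strict feasibility cannot be weakened to feasibility in the approximation problem for copositive XSDLCP, unless P = NP.

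## 5. Concluding remark

For problems built from blocks by the coupling (1.3), monotonicity and copositivity are the only sources of polynomial-time approximation from a strictly feasible point, unless P = NP. In the semidefinite setting, the copositive class owes its tractability to strict feasibility. Without it, the absence of spurious stationary points is compatible with $\exists\mathbb R$-completeness.

Two limits should be noted. The classification does not cover hypotheses that refer to the cone and can be lost under coupling, such as the P-matrix property or a bound on the handicap. Also, accuracy is measured by the gap. The iterates in Theorem 3.1 approach the solution set, but we have not bounded their distance from it.
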